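\documentclass[preprint,amsmath,amssymb,prl]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\wind}{\operatorname{wind}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pf}[1]{\par\noindent\textit{#1.}\ }
\newcommand{\epf}{\hfill$\square$\par\medskip}
\begin{document}

\title{Pinwheel stabilization by gently curved ocular dominance borders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the geometry of ocular dominance (OD) borders controls orientation pinwheels in a Swift-Hohenberg model with quartic gradient coupling, at any fixed distance above threshold. The OD map is prescribed. It may be patchy or banded and need have no regularity of layout, but the direction of its borders must vary smoothly, apart from nondegenerate singular points, on a scale $L$ much larger than the orientation column spacing $\Lambda$. For bounded coupling strength $\epsilon$ with $\epsilon L\to\infty$ we prove that in all ground states the net number of pinwheels per unit area is asymptotically the local border curvature divided by $\Lambda$, with one choice of handedness for the whole map. Ground states have energy $O(L)$, whereas for curved borders the lowest pinwheel-free energy is of order $(\epsilon L)^{1/5}L$. The resulting lower bound on the number of pinwheels in ground states persists under backreaction for coarse OD patterns whose uncoupled optima have nondegenerate critical points.
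\end{abstract}
\maketitle

Neurons in the visual cortex of carnivores and primates are arranged by orientation preference (OP) in maps that wind around point singularities, the pinwheels \cite{BG}. In many models of development pinwheels form in large numbers and then annihilate in pairs \cite{WG}. Their persistence has been attributed to long-range interactions \cite{LongRange}, to the map of visual space \cite{Lee}, and to wiring economy \cite{KC}. Another candidate is the map of ocular dominance (OD), whose borders tend to cross iso-orientation lines at right angles \cite{OB}. Reichl, L\"owel and Wolf turned this tendency into a coupling energy \cite{RLW}. From amplitude equations for six OP modes they found that a hexagonal array of OD patches can stabilize pinwheel crystals, while straight OD stripes lead to pinwheel-free maps. Later work treated further couplings \cite{ReichlI} and simulated detuned wavelengths and additional maps \cite{ReichlII}. The analytical results rest on resonances with a perfectly periodic OD pattern close to threshold. Real OD maps are irregular. It has thus remained open which property of an OD layout makes pinwheels necessary, how many it requires, and where.

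Here we answer these questions for the coupling energy of Ref.~\cite{RLW} when the OD borders are gently curved on the scale of the OP column spacing $\Lambda$. The decisive property is curvature. We prove that, for couplings that are not too weak, ground states asymptotically obey the local law
\begin{equation}\label{eq:law}
\text{net number of pinwheels per unit area}=\pm\,\frac{\text{curvature of the OD contours}}{\Lambda},
\end{equation}
with the same sign everywhere. No mode truncation or closeness to threshold is assumed. In particular, gently bent OD bands stabilize pinwheels even when both eyes are equally represented. We also determine the order of the coupling strength at which this sets in and of the energy needed to remove the pinwheels.

The kinematics behind Eqn.~(\ref{eq:law}) is classical. Equally spaced layers with a bent normal need dislocations, as in Nye's theory of crystals \cite{Nye} and de Gennes' analogy between smectics and superconductors \cite{deGennes}; for superconductors the corresponding vortex densities are known rigorously \cite{SS}. Kinematics does not decide the present problem. The coupling is blind to the direction in which orientation advances along a border, and we will see that pinwheel-free maps can have vanishingly small energy density. The task is to show that energy minimization nevertheless selects Eqn.~(\ref{eq:law}).

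An OP map is a complex field $z(x)$ with preferred orientation $\frac12\arg z$, and an OD map is a real field $o(x)$. We choose units with $\Lambda=2\pi$. Fix a flat torus $M=\mathbb R^2/\Gamma$. The cortex is the torus $LM$ with $L$ large, and $X=x/L\in M$. For $z\in H^2(LM)$ let
\begin{equation}\label{eq:E}
E[z]=\int_{LM}e\,dx,\qquad e=e_0+\epsilon|\nabla z\cdot\nabla o|^4,\qquad
e_0=|(1+\Delta)z|^2+\tfrac12(|z|^2-r)^2 .
\end{equation}
The gradient flow $\partial_tz=-\delta E/\delta\bar z$ is the OP dynamics of Ref.~\cite{RLW}. We fix arbitrary $r>0$ and $\epsilon_0>0$, allow $0<\epsilon\le\epsilon_0$ to depend on $L$, and put
\[
\lambda=\epsilon L .
\]
Ground states are minimizers of $E$. They exist by the direct method.

We first neglect the backreaction on the OD map and assume
\begin{equation}\label{eq:OD}
\nabla o(x)=p(x)\,b(x/L).
\end{equation}
Here $b$ is a fixed smooth vector field on $M$ whose zeros are nondegenerate. They form a finite set $\cZ$. The function $p$ may depend on $L$. We require $|p|\le1$ and, for each compact $\Omega\subset M\setminus\cZ$, that $\int_Qp^2\ge c(\Omega)>0$ for all unit squares $Q\subset L\Omega$. Any Morse function $O$ on $M$ provides two examples. Coarse OD patches $o=LO(x/L)$ have $p=1$; the prefactor $L$ only normalizes $\epsilon$. Bent OD bands $o=\cos(LO(x/L))$ have a width comparable to $\Lambda$ and no imposed eye bias. On $M\setminus\cZ$ define
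\[
n=b/|b|,\qquad t=(-n_2,n_1),\qquad \kappa=\dv n=\curl t .
\]
The OD contour through $x$ has tangent $t(X)$ and signed curvature $\kappa(X)/L$.

We count pinwheels by winding numbers, which are twice their usual topological charges. For open $V\subset LM$ let $N(z;V)$ be the supremum of $\sum_i|\wind(z,\partial P_i)|$ over finite families of nonoverlapping parallelograms $P_i\subset V$ on whose boundaries $z\neq0$. If all zeros are simple, this is their number in $V$. To measure the local net density, let $P$ be a fundamental parallelogram of $M$ centered at $0$, take the window $P_h(X)=X+hP$, and set
\[
q_h(X)=\frac{2\pi\,\wind\big(z,L\,\partial P_h(X)\big)}{L\,|P_h|}
\]
whenever $z\ne0$ on this boundary. The net number of pinwheels per unit cortical area in the window is $q_h/(L\Lambda)$, so Eqn.~(\ref{eq:law}) reads $q_h=\pm\kappa$.

Constants, including those implied by $\lesssim$, may depend on $r$, $\epsilon_0$, $M$, $b$, the bounds $c(\Omega)$, and fixed subsets of $M$. They do not depend on $L$, $\epsilon$ or $z$.

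\begin{theorem}\label{th:1}
Assume Eqn.~(\ref{eq:OD}) and let $L$ be large enough.

(a) The ground state energy is at most $C\min(L,1+\lambda L)$. The zeros of any field $z$ are covered by at most $CE[z]$ discs of radius $2$.

(b) Let $U\Subset M\setminus\cZ$ be open with smooth boundary, and let $K\ge1$. Every field with $E[z]\le KL$ satisfies
\begin{equation}\label{eq:count}
N(z;LU)\ge\frac{L}{2\pi}\Big[\int_U|\kappa|\,dX-C\,(K^5/\lambda)^{1/8}\Big].
\end{equation}

(c) If $\kappa\not\equiv0$ and $\lambda$ is large enough, then
\[
c\,\lambda^{1/5}L\le\inf\{E[z]:z\text{ has no zeros}\}\le C\lambda^{1/5}L .
\]
\end{theorem}

\begin{theorem}\label{th:2}
Assume Eqn.~(\ref{eq:OD}) and let $z_L$ be ground states along a sequence with $\lambda\to\infty$. After replacing $z_L$ by $\bar z_L$ where necessary,
\[
L^{-2}\int_{LM}|\nabla z_L-i\,t\,z_L|^2\,dx\to0 .
\]
Moreover, for all window sizes with $h\to0$ and $h\lambda^{1/4}\to\infty$, the function $q_h$ is defined outside a set whose area tends to zero, and $q_h\to\kappa$ in measure on $M$.
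\end{theorem}

For curved borders the crossover therefore lies at $\epsilon\sim1/L$. Far above it ground states contain at least a constant times $L$ pinwheels, and far below it their zeros fit into $o(L)$ discs. Because $E$ does not increase during development, Eqn.~(\ref{eq:count}) holds at all later times once $E\le KL$. At fixed $\epsilon$, any map of energy $o(L^{6/5})$ is thus permanently protected against the loss of its pinwheels. For straight parallel borders, in contrast, a plane wave with wave vector within $O(1/L)$ of $t$ has energy $O(1)$, so the zeros of a ground state fit into $O(1)$ discs.

To prove these results we first assign a local wave vector to an arbitrary map. Its defects are controlled by the uncoupled energy alone.

\begin{lemma}\label{le:k}
There are $\eta>0$ and an integrable kernel $J\ge0$ on $\mathbb R^2$, depending only on $r$, with the following property. For each $z\in H^2(LM)$ there are a continuous function $S\ge0$ and a continuous vector field $k$, both in $H^1$, such that $|k|\le2$ and
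\begin{equation}\label{eq:k}
S+|\nabla S|+(1-|k|^2)^2+|\curl k|+|\curl k|^2+|\dv k|^2+|\nabla z-ikz|^2\lesssim \bar e:=J*e_0 .
\end{equation}
On each closed curve in $\{S<\eta\}$ we have $z\ne0$ and $2\pi\wind z=\oint k\cdot dx$.
\end{lemma}

\pf{Proof} Let $\Pi$ be a Fourier multiplier with smooth compactly supported symbol equal to $1$ on $|\xi|\le2$. Put
\[
v=\Pi z,\qquad w=z-v,\qquad g=(1+\Delta)v,\qquad \rho=|v|^2-r .
\]
The functions $w,\nabla w,g,\nabla g$ arise from $(1+\Delta)z$ by multipliers with smooth symbols of negative order. These have integrable kernels, so the squares of the four functions are $\lesssim J*e_0$ for a suitable $J$. We enlarge $J$ as needed below.

Let $z_1=z\mathbf 1_{\{|z|^2>2r\}}$ and $\tilde z=|z_1|+|\Pi z_1|$. Then $\tilde z^4\lesssim e_0+J*e_0$ and $|z|+|v|\le C+\tilde z$. Thus $\big||v|^2-|z|^2\big|$ is $\lesssim|w|$ where $\tilde z\le1$ and $\lesssim\tilde z^2$ elsewhere. Hence $\rho^2\lesssim e_0+J*e_0$. Since $\rho$ has Fourier support in a fixed disc, it and its derivatives are convolutions of $\rho$ with fixed Schwartz kernels. For $F=(w,g,\rho,\nabla\rho,\Delta\rho)$ we conclude that $|F|^2+|\nabla F|^2\lesssim\bar e$. Set $S=|F|^2$.

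For small $\eta$, on $\{S\le2\eta\}$ we have $r/2\le|v|^2\le2r$ and $|w|\le|v|/2$. There the local phase $\phi$ of $v$ obeys
\begin{align*}
|v|^2|\nabla\phi|^2+\frac{|\nabla\rho|^2}{4|v|^2}&=|\nabla v|^2=|v|^2+\tfrac12\Delta\rho-\operatorname{Re}(\bar vg),\\
|v|^2\Delta\phi+\nabla\rho\cdot\nabla\phi&=\operatorname{Im}(\bar vg).
\end{align*}
So $|\nabla\phi|^2=1+O(|F|)\le4$ and $\Delta\phi=O(|F|)$. Define $k=\chi(S)\nabla\phi$, where the smooth cutoff $\chi$ is $1$ on $[0,\eta]$ and $0$ on $[2\eta,\infty)$. Then
\[
|\curl k|\lesssim|F||\nabla F|\mathbf 1_{\{S\le2\eta\}},\qquad |\dv k|\lesssim|F|+|\nabla F|,\qquad |1-|k|^2|\lesssim|F| .
\]
On $\{S<\eta\}$ we have $\nabla v-ikv=e^{i\phi}\nabla|v|=O(|F|)$. On $\{S\ge\eta\}$ the second expression for $|\nabla v|^2$, which is valid everywhere, gives $|\nabla v|^2+|v|^2\lesssim1+S\lesssim S$. Together with the bounds on $w$ this proves Eqn.~(\ref{eq:k}). Finally, $z$ and $v$ have equal winding numbers where $|w|\le|v|/2$.\epf

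We have
\begin{equation}\label{eq:det}
|\nabla k|^2=|\dv k|^2+|\curl k|^2-2\det\nabla k ,
\end{equation}
and the determinant integrates to zero on the torus. Hence $\int|\nabla k|^2dx\lesssim\int e_0\,dx$.

The coupling aligns $k$ with the OD borders up to a sign, the local handedness $\sigma=\operatorname{sign}(k\cdot t)$, which we take to be $1$ where $k\cdot t=0$. For every real vector $\beta$,
\begin{equation}\label{eq:align}
\sqrt r\,|k\cdot\beta|\le|\nabla z\cdot\beta|+|\beta|\big(|\nabla z-ikz|+2\big||z|-\sqrt r\big|\big),
\qquad |k-\sigma t|\lesssim|k\cdot n|+|1-|k|^2| .
\end{equation}
On unit squares with $\int_Qp^2\ge c$ the Poincar\'e inequality gives $\int_Qf^2\lesssim\int_Q(p^2f^2+|\nabla f|^2)$. Apply this to $f=k\cdot b(x/L)$, and use Eqn.~(\ref{eq:align}) with $\beta=\nabla o$. If $E\le KL$, the mean of $|\nabla z\cdot\nabla o|^4$ is at most $K/\lambda$. Regarding $k$ as a function of $X$, we obtain for $\Omega\Subset M\setminus\cZ$ and $1\le K\le\lambda$
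\begin{equation}\label{eq:delta}
\|k-\sigma t\|_{L^2(\Omega,dX)}\lesssim(K/\lambda)^{1/4}+(K/L)^{1/2}\lesssim(K/\lambda)^{1/4}.
\end{equation}

A rapidly alternating $\sigma$ could cancel the circulation of $t$ without any pinwheels. The next lemma shows that this is expensive. It uses the entropy of Jin and Kohn \cite{JK}, a tool that also underlies compactness results for the Aviles-Giga energy \cite{Compact}. We evaluate it in the moving frame of the OD borders and allow $k$ to have curl.

\begin{lemma}\label{le:win}
Let $U\Subset\Omega\Subset M\setminus\cZ$ be open, $U$ with smooth boundary. Suppose $\int e_0\,dx\le KL$ with $K\ge1$, and $\|k-\sigma t\|_{L^2(\Omega)}\le\delta$. If $\delta$, $h$ and $1/(hL)$ are small enough, there are a set $B\subset U$ with $|B|\lesssim Kh$ and signs $\sigma_h(X)=\pm1$ such that $q_h$ is defined on $U\setminus B$ and
\begin{equation}\label{eq:win}
\int_{U\setminus B}|q_h-\sigma_h\kappa|\lesssim h+\delta/h,\qquad
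\int_{U\setminus B}|\sigma_h-1|\lesssim\delta+\|\sigma-1\|_{L^1(\Omega)} .
\end{equation}
Consequently, for small $\delta\gtrsim K/L$,
\begin{equation}\label{eq:N}
N(z;LU)\ge\frac L{2\pi}\Big[\int_U|\kappa|-C\sqrt{K\delta}\,\Big].
\end{equation}
\end{lemma}

\pf{Proof} Derivatives and integrals refer to $X$ unless marked otherwise. By Lemma \ref{le:k} and the Cauchy-Schwarz inequality,
\[
m:=1+|1-|k|^2|\,|\nabla k|+|\curl k|\quad\text{satisfies}\quad\int_Mm\lesssim K .
\]
With $k_t=k\cdot t$ and $k_n=k\cdot n$ set
\[
V=k_t\big(1-k_n^2-\tfrac13k_t^2\big)\,t-k_n\big(1-k_t^2-\tfrac13k_n^2\big)\,n,\qquad W=(k_2,-k_1).
\]
For a constant frame, differentiation gives
\[
\dv V=(1-|k|^2)\big(t\cdot\nabla k_t-n\cdot\nabla k_n\big)+2k_tk_n\curl k .
\]
The variation of the frame adds a term that is bounded on $\Omega$. Also $\dv W=\curl k$. At $k=\sigma t$ we have $V=\frac23\sigma t$ and $W=\sigma n$. Let $\hat e_1,\hat e_2$ be the coordinate vectors. The fields $V_j=\frac32t_jV+n_jW$ therefore satisfy
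\begin{equation}\label{eq:V}
\|V_j-\sigma\hat e_j\|_{L^2(\Omega)}\lesssim\delta,\qquad|\dv V_j|\lesssim m,\qquad
\partial_j\sigma=\dv V_j+\dv(\sigma\hat e_j-V_j).
\end{equation}

Let $\zeta$ be a radial mollifier of radius $d=\delta/K$, put $s=\zeta*\sigma$, and fix $U\Subset U'\Subset\Omega$. We claim that
\begin{equation}\label{eq:s}
\int_{U'}|\nabla s|\lesssim K,\qquad\int_{U'}|\sigma-s|\lesssim\delta .
\end{equation}
By Eqn.~(\ref{eq:V}) the first integral is $\lesssim K+\delta/d$. For the second let
\[
H(X)=\frac{X}{2\pi|X|^2}\int_{|Y|>|X|}\zeta(Y)\,dY .
\]
This field is supported in $|X|\le d$, and its divergence is the Dirac mass minus $\zeta$. It obeys $\|H\|_1\le d$ and, being curl free, $|\xi||\hat H(\xi)|\le2$. Insert Eqn.~(\ref{eq:V}) into $\sigma-s=\sum_jH_j*\partial_j\sigma$. On $U'$ the first term contributes $O(dK)$ in $L^1$. The second contributes $O(\delta)$ in $L^2$ by Plancherel's theorem, applied after extending $\sigma\hat e_j-V_j$ by zero outside $\Omega$. This proves Eqn.~(\ref{eq:s}).

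Let $B$ consist of those $X\in U$ for which $\oint_{\partial P_h(X)}|\nabla s|>1$, or $S\ge\eta$ somewhere on $L\,\partial P_h(X)$. For almost every $X$ the second condition implies that the integral of $S+|\nabla_xS|$ along this curve, in the variable $x$, is at least $\eta$. Each of the two line integrals has integral $\lesssim Kh$ over $X\in U$. Hence $|B|\lesssim Kh$.

For $X\notin B$ the oscillation of $s$ on $\partial P_h(X)$ is at most $1$. Set $\sigma_h(X)=1$ if $s\ge-\frac12$ on the whole boundary. Otherwise $s\le\frac12$ on the whole boundary, and we set $\sigma_h(X)=-1$. In both cases $|\sigma-\sigma_h(X)|\le4|\sigma-s|$ on $\partial P_h(X)$. Averaging over the boundary and integrating over $X$ gives the second estimate in Eqn.~(\ref{eq:win}). By Lemma \ref{le:k} and Stokes' theorem,
\[
|P_h|\,q_h(X)=\oint_{\partial P_h(X)}k\cdot dX
=\sigma_h(X)\int_{P_h(X)}\kappa+O\Big(\oint_{\partial P_h(X)}\big(|k-\sigma t|+|\sigma-s|\big)\Big).
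\]
Dividing by $|P_h|$ and integrating over $X$ gives the first estimate.

Finally choose $h$ comparable to $\sqrt{\delta/K}$ with $1/h$ an integer. The windows centered on any translate of $h\Gamma$ tile $M$. Sum the absolute winding numbers of those windows that lie in $U$ and have centers outside $B$, and average over the translate. This bounds $2\pi N(z;LU)/L$ from below by the integral of $|q_h|$ over $U\setminus B$ with a boundary layer of area $O(h)$ removed. That integral is at least $\int_U|\kappa|-C(Kh+\delta/h)$, which gives Eqn.~(\ref{eq:N}).\epf

We next construct maps that follow the borders at a bounded cost per pinwheel. A circularly symmetric pinwheel would cost a logarithm of $L$. We avoid this by giving each pinwheel the parabolic far field familiar from dislocations in smectics and convection rolls \cite{Disloc}. Write
\[
\tilde e(u)=e_0(u)+|\nabla u-itu|^4 .
\]
Since $t\cdot\nabla o=0$ and $\nabla o$ is bounded, $e(u)\lesssim\tilde e(u)$.

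\begin{lemma}\label{le:u}
For every closed $D\subset M$ there are smooth fields $u_L$ on $LM$ with $|u_L|\le\sqrt r$ and, with $C$ independent of $D$,
\[
\int_{LM}\tilde e(u_L)\,dx\le CL,\qquad\limsup_{L\to\infty}\frac1L\int_{LD}\tilde e(u_L)\,dx\le C|D|^{1/2}.
\]
\end{lemma}

\pf{Proof} We begin with a square $Q=[0,R]^2$, $R\ge1$, such that $|\nabla_x^at|\lesssim R^{-a}$ for $a=1,2$ on its fivefold enlargement. Put $\ell=\sqrt R$. We construct a field $u$ on $Q$, with bounded derivatives up to second order, such that $\tilde e(u)$ has integral $\lesssim1$ over every square of side $\ell$ in $Q$.

Choose a smooth step $\Theta$ with $\Theta=0$ on $(-\infty,-\frac34]$, $\Theta=1$ on $[\frac34,\infty)$, and $\sum_{i\in\mathbb Z}\Theta'(\cdot-i)=1$. The outer field equal to $\exp(2\pi\imath\,\Theta(x_1/\ell))$ for $x_2>0$ and to $1$ for $x_2\le0$ is smooth for $|x|>\frac34\ell$ and has winding number $-1$. In this proof $\imath$ denotes the imaginary unit. For a unit vector $\tau$ let $(x_\parallel,x_\perp)$ be positively oriented coordinates along and across $\tau$, and put
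\[
\varrho=(x_\parallel^2+x_\perp^4)^{1/4},\qquad\vartheta=-\arg(x_\parallel+\imath\varrho\,x_\perp),\qquad\omega=(1+\varrho)^{-1}.
\]
The phase $\vartheta$ also has winding number $-1$. It is invariant under $(x_\parallel,x_\perp)\to(\mu^2x_\parallel,\mu x_\perp)$, so $|\partial_\parallel^a\partial_\perp^{a'}\vartheta|\lesssim\varrho^{-2a-a'}$ for $a+a'\ge1$. On $0.8\,\ell\le|x|\le0.9\,\ell$ its difference from the outer phase is single valued and uniformly bounded. Interpolate between the two phases there with a radial cutoff, and multiply the resulting field by a fixed cutoff that vanishes near $0$ and equals $1$ for $|x|\ge\frac12$. This defines a pinwheel $Y_\tau$ with $|Y_\tau|\le1$ that equals the outer field for $|x|\ge\ell$ and obeys
\begin{equation}\label{eq:Y}
|\tau\cdot\nabla Y_\tau|+|\nabla Y_\tau|^2+|\nabla^2Y_\tau|+\big(1-|Y_\tau|^2\big)\lesssim\omega^2+1/\ell .
\end{equation}
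The area of $\{\varrho\le a\}$ is proportional to $a^3$, so $\int_{\mathbb R^2}\omega^4<\infty$.

Let $\Phi(x)=\int_0^{x_1}t_1(y,0)\,dy+\int_0^{x_2}t_2(x_1,y)\,dy$. Then $t-\nabla\Phi=(A,0)$ with $A(x_1,0)=0$ and $|\nabla A|+|\nabla^2\Phi|\lesssim1/R$. For integers $-1\le i\le\ell+1$ and $0\le j\le\ell+1$ put $x_{ij}=(i\ell,j\ell)$, and let $m_{ij}$ be an integer nearest to $\ell A(x_{ij})/2\pi$. Then $m_{i0}=0$, and neighboring $m_{ij}$ differ by $O(1)$ because $\ell^2=R$. Define
\[
u=\sqrt r\,e^{\imath\Phi}\prod_i\prod_{j\ge1}Y_{t(x_{ij})}(x-x_{ij})^{\,m_{ij}-m_{i,j-1}},
\]
where negative powers mean powers of the complex conjugate.

Near a given $x\in Q$ let $j_0=\max(\lfloor x_2/\ell\rfloor-2,0)$. The factors with $j\le j_0$ multiply to $e^{\imath\theta}$, where $\theta=2\pi\sum_im_{ij_0}\Theta(x_1/\ell-i)$. The partition of unity gives $\theta'=A+O(1/\ell)$ and $\theta''=O(\ell^{-2})$. So $\phi=\Phi+\theta$ satisfies $\nabla\phi=t+O(1/\ell)$ and $\nabla^2\phi=O(\ell^{-2})$. Only boundedly many of the other factors differ from $1$. Their exponents are bounded, and their centers lie within $C\ell$ of $x$, so that $t(x_{ij})=t(x)+O(1/\ell)$. Their product $Y$ thus satisfies Eqn.~(\ref{eq:Y}) with $\tau=t(x)$ and right-hand side
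\[
\Xi=1/\ell+\sum_{|x-x_{ij}|\le C\ell}\omega_{ij}^2 ,
\]
where $\omega_{ij}$ is the function $\omega$ of the pinwheel at $x_{ij}$. Therefore
\[
(1+\Delta)u=\sqrt r\,e^{\imath\phi}\big[(1-|\nabla\phi|^2+\imath\Delta\phi)Y+2\imath\nabla\phi\cdot\nabla Y+\Delta Y\big]=O(\Xi),
\]
and $\big||u|^2-r\big|+|\nabla u-\imath tu|^2\lesssim\Xi$. Hence $\tilde e(u)\lesssim\Xi^2$, whose integral over a square of side $\ell$ is bounded.

To cover the cortex, subdivide $y+P$ dyadically, where $y\in M$ will be chosen below. Call a tile of generation $j$ admissible if its distance from $\cZ$ is at least $C_02^{-j}$, with $C_0$ a large constant. Keep the maximal admissible tiles with $2^j\le L$. Those of generation $j\ge1$ lie within $C2^{-j}$ of $\cZ$, so each generation has boundedly many. The uncovered set lies within $C/L$ of $\cZ$. Nondegeneracy of the zeros gives $|\nabla_X^at|\lesssim\operatorname{dist}(X,\cZ)^{-a}$ near $\cZ$. The local construction therefore applies to a square of side comparable to $L2^{-j}$ containing the rescaled tile. Cut the field off to zero in a layer of unit width along the boundary of each tile, and set $u_L=0$ on the uncovered set. The integral of $\tilde e$ is $\lesssim1+\sum_jL2^{-j}\lesssim L$.

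The same estimates bound the upper limit in the lemma by a constant times
\[
\sum_j\ \sum_{T\text{ of generation }j}\big(2^j|D\cap T|+\operatorname{length}(D\cap\partial T)\big).
\]
The mean of this expression over $y\in M$ is $\lesssim\sum_j2^j\min(|D|,4^{-j})\lesssim|D|^{1/2}$. Choose $y$ for which it does not exceed its mean.\epf

\pf{Proof of Theorem \ref{th:1}} (a) Lemma \ref{le:u} gives the bound $CL$. A periodic plane wave of amplitude $\sqrt r$ with wave number $1+O(1/L)$ has energy $\lesssim1+\epsilon L^2$. Next, a unit disc centered at a zero carries energy at least $c(r)>0$. Otherwise there would be fields vanishing at the center with $\int e_0\to0$ on the disc. By the interior $H^2$ estimate a subsequence would converge uniformly near the center to a field of modulus $\sqrt r$, which is absurd. A maximal $2$-separated set of zeros thus has at most $E/c(r)$ points.

(b) The claim is trivial for large $C$ unless $K^5/\lambda$ is small. In that case insert $\delta=C(K/\lambda)^{1/4}$ from Eqn.~(\ref{eq:delta}) into Eqn.~(\ref{eq:N}).

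(c) Choose $U$ with $\int_U|\kappa|>0$. For a field without zeros, (b) with $K=\max(1,E/L)$ gives $K\gtrsim\lambda^{1/5}$, which is the lower bound. For the upper bound divide $M$ into $j^2$ congruent parallelograms, with $j$ comparable to $\lambda^{1/5}$. In each take a plane wave of amplitude $\sqrt r$ whose unit wave vector is perpendicular to $b$ at the center. Cut it off in a layer of unit width in $x$, so that it vanishes near the edges. The layers cost $O(jL)$, and the coupling elsewhere costs $O(\epsilon L^2j^{-4})$. Both are $O(\lambda^{1/5}L)$. This field can be written as $\chi e^{i\phi}$ with $\chi\ge0$ and $\phi$ smooth and real on $LM$. Adding an arbitrarily small positive constant to $\chi$ removes all zeros and changes $E$ arbitrarily little.\epf

Theorem \ref{th:1} still allows domains of opposite handedness, because a wall between them may cost $O(L)$, as much as all pinwheels together. To exclude such walls from ground states we will conjugate $z$ in the domains of one sign and reassemble the map. This requires that two maps of equal handedness can be joined cheaply. The averaging over a constant phase used for this purpose follows D\'avila and Ignat \cite{DI}.

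\begin{lemma}\label{le:glue}
Fix $R\ge1$ and a closed disc in $M\setminus\cZ$ with center $X_0$ and radius $a$. Let $a/2\le a_L\le a$ and $A_L=\{La_L-R-2\le|x-LX_0|\le La_L\}$. Suppose that $z=z_L$ and $u=u_L$ are in $H^2$, that $|u|\le\sqrt r$, and that
\[
\cG=e(z)+e(u)+|\nabla z-itz|^2+|\nabla u-itu|^2\quad\text{satisfies}\quad\int_{A_L}\cG\,dx=o(L).
\]
Then there is $z^*\in H^2$, equal to $u$ beyond $A_L$ and to a constant phase multiple of $z$ in the disc enclosed by $A_L$, with $\int_{A_L}e(z^*)\,dx\le CL/R+o(L)$. The constant $C$ does not depend on $R$.
\end{lemma}

\pf{Proof} The function $W=z\bar u/r$ satisfies $|\nabla W|+\big||W|-1\big|\lesssim\cG^{1/2}+\cG$. Since $|A_L|=O(L)$, the integral of this quantity over $A_L$ is $o(L)$. Let $\alpha=\operatorname{Arg}(e^{i\beta}W)\in(-\pi,\pi]$, with $\alpha=0$ where $W=0$. The mean of $|\alpha(x)-\alpha(x')|$ over $\beta\in[0,2\pi]$ is at most twice the angle between $W(x)$ and $W(x')$ when both are nonzero. In all cases it is $\lesssim|W(x)-W(x')|+\big||W(x)|-1\big|$. Let $A'$ be the middle annulus of width $R$ in $A_L$. For some $\beta$, therefore, the bounded function
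\[
f(x)=\int_{|x'-x|<1}|\alpha(x)-\alpha(x')|\,dx'
\]
has integral $o(L)$ over $A'$. Replace $z$ by $e^{i\beta}z$.

Let $\tilde\alpha$ be a mollification of $\alpha$ at unit scale. Then $|\tilde\alpha|\le\pi$ and $|\tilde\alpha-\alpha|+|\nabla\tilde\alpha|+|\nabla^2\tilde\alpha|\lesssim f$. Take a radial cutoff $\psi$ that falls from $1$ to $0$ outwards across $A'$, with $|\nabla\psi|+|\nabla^2\psi|\lesssim1/R$, and put
\[
z^*=e^{i\psi\tilde\alpha}\big[(1-\psi)u+\psi e^{-i\tilde\alpha}z\big].
\]
The coefficients of $u$ and $z$ are bounded by $1$, and their first and second derivatives are $O(1/R+f)$. Also $|z|^4+|\nabla z|^2+|\nabla u|^2\lesssim1+\cG$. The two derivative terms of $e(z^*)$ are thus $\lesssim\cG+R^{-2}+f$. The potential term is $\lesssim\cG$ where $\cG\ge1$. Where $\cG<1$ all fields are bounded, and
\[
\big||z^*|-|u|\big|\le|z-e^{i\tilde\alpha}u|\le\big||z|-|u|\big|+|u||\tilde\alpha-\alpha|
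\]
shows that it is $\lesssim\cG+f$. Integrating over $A'$, whose area is $\lesssim RL$, proves the claim. On $A_L\setminus A'$ we have $e(z^*)\le\cG$.\epf

\pf{Proof of Theorem \ref{th:2}} By Theorem \ref{th:1}(a) we may take $K$ bounded. Then Eqn.~(\ref{eq:delta}) gives $\delta=C\lambda^{-1/4}\to0$ on each $\Omega\Subset M\setminus\cZ$. We use standard facts about functions of bounded variation \cite{AFP}. By Eqn.~(\ref{eq:s}) and compactness in $BV$, every subsequence has a further subsequence along which $\sigma_L\to\sigma$ in $L^1(M)$ and $k_L\to\sigma t$ in $L^2(M)$, where $\sigma\in BV_{\rm loc}(M\setminus\cZ;\{\pm1\})$. We may also assume that the measures $L^{-1}e(z_L)\,dx$, transported to $M$, converge weakly to a measure $\nu$. We show that $\sigma$ is constant.

First, walls carry energy. The function $m$ in Eqn.~(\ref{eq:V}) obeys
\[
m\,dX\lesssim dX+L^{-1}\big(\bar e+|\nabla_xk|^2\big)\,dx .
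\]
Because $J$ is fixed and integrable, any weak limit of $L^{-1}\bar e\,dx$ is $\lesssim\nu$. For smooth $\psi$ on $M$, one integration by parts gives $\int\psi(x/L)\det\nabla_xk\,dx=O(\|\nabla_xk\|_{L^2(dx)})=O(\sqrt L)$. By Eqn.~(\ref{eq:det}), any weak limit of $L^{-1}|\nabla_xk|^2dx$ is then also $\lesssim\nu$. Passing to the limit in Eqn.~(\ref{eq:V}) yields
\begin{equation}\label{eq:wall}
|\nabla\sigma|\lesssim\nu+dX\quad\text{as measures on each }\Omega\Subset M\setminus\cZ .
\end{equation}

Second, $\nu$ is absolutely continuous. Let $\Sigma\subset M$ be compact with zero area, and fix $0<\mu<\frac12$. As $\sigma$ takes only two values, the measure $\nabla\sigma$ is singular. Its mass in the disc of radius $a$ about $X$ is therefore $o(a^2)$ for almost every $X$. Vitali's theorem provides finitely many disjoint closed discs $B_i\subset M\setminus(\Sigma\cup\cZ)$, with radii $a_i<\mu$ and $|\nabla\sigma|(B_i)\le a_i^2$, that cover $M$ up to area $\mu$.

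The variation of $\sigma$ along a concentric circle, integrated over the radius, is at most $|\nabla\sigma|(B_i)$. This variation is at least $2$ unless $\sigma$ is almost everywhere constant on the circle. Since $a_i^2<\mu a_i$, there are a set $I_i\subset[(1-\mu/2)a_i,a_i]$ of positive measure and a sign $\sigma_i$ such that $\sigma=\sigma_i$ almost everywhere on the circles with radii in $I_i$. Put $z^i=z_L$ if $\sigma_i=1$ and $z^i=\bar z_L$ otherwise. Then $e(z^i)=e(z_L)$, and Lemma \ref{le:k} together with $|z|^2\lesssim1+e_0$ gives
\begin{equation}\label{eq:cov}
|\nabla z^i-itz^i|^2\lesssim\bar e+e_0+|k_L-\sigma_it|^2 .
\end{equation}

Let $D$ be the complement of the open discs concentric with the $B_i$ and of radii $(1-\mu)a_i$, so that $|D|\lesssim\mu$. Take $u_L$ from Lemma \ref{le:u} for this set. By the Cauchy-Schwarz inequality, $\int|\nabla u_L-itu_L|^2dx=O(L^{3/2})$. Form $\cG$ from $z^i$ and $u_L$. By Eqn.~(\ref{eq:cov}), its integral over the union of the circles with radii in $LI_i$ is $o(L^2)$. For fixed $R$ this remains true uniformly when the radii are shifted by at most $R+2$, because $k_L$ is bounded and translation is continuous in $L^1(\mathbb R)$. Averaging over $I_i$ thus gives radii $a_L\in I_i$ for which Lemma \ref{le:glue} applies.

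Insert the $z^i$ into $u_L$ by that lemma, and compare the result with the ground state $z_L$. As $L\to\infty$ we obtain
\[
\nu(M)\le\nu\Big(\bigcup_iB_i\Big)+C\sqrt\mu+C'/R\le\nu(M)-\nu(\Sigma)+C\sqrt\mu+C'/R ,
\]
where $C'$ depends on the discs but not on $R$. Letting $R\to\infty$ and then $\mu\to0$ gives $\nu(\Sigma)=0$. So $\nu$ is absolutely continuous.

By Eqn.~(\ref{eq:wall}) the singular measure $\nabla\sigma$ now vanishes. Since $M\setminus\cZ$ is connected, $\sigma$ is constant. The subsequence was arbitrary, and conjugation reverses $k$ when the symbol of $\Pi$ is chosen real and even. After suitable conjugations, therefore, $k_L\to t$ in $L^2$ and $\sigma_L\to1$ in $L^1$ along the whole sequence. The first assertion follows as in Eqn.~(\ref{eq:cov}). For the stated window sizes, $|B|$ and both right-hand sides of Eqn.~(\ref{eq:win}) tend to zero. Hence $q_h\to\kappa$ in measure on each $U$, and these sets exhaust $M\setminus\cZ$.\epf

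We finally let the OD map respond to the OP map. One might expect it to escape the cost of the pinwheels by straightening its borders. Write $o(x)=O(x/L)$ and consider the joint energy
\begin{align}\label{eq:joint}
\mathcal E[z,O]&=\int_{LM}\Big(e_0(z)+\epsilon\big|\nabla z\cdot(\nabla O)(x/L)\big|^4\Big)dx+L^2\cF[O],\\
\cF[O]&=\int_M\Big(\tfrac12\big((1+\Delta)O\big)^2-\tfrac12r_oO^2+\tfrac14O^4-\gamma O\Big)dX .\nonumber
\end{align}
This is the model of Ref.~\cite{RLW} with eye bias $\gamma$, with coupling term $\epsilon L^4|\nabla z\cdot\nabla o|^4$, and with the OD operator detuned to $r_o-(1+L^2\Delta_x)^2$, which has wavelength $L\Lambda$.

\begin{theorem}\label{th:3}
Fix $M$, $r_o$ and $\gamma$ such that all minimizers of $\cF$ are Morse functions. Let $(z_L,O_L)$ minimize Eqn.~(\ref{eq:joint}) along a sequence with $\epsilon\le\epsilon_0$ and $\lambda\to\infty$. Then the zeros of $z_L$ are covered by $O(L)$ discs of radius $2$. Along a subsequence $O_L$ converges in $H^1$ to a minimizer $O_*$ of $\cF$, and with $\kappa_*=\dv(\nabla O_*/|\nabla O_*|)$,
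\[
\liminf\frac{N(z_L;LM)}L\ge\frac1{2\pi}\int_M|\kappa_*|\,dX>0 .
\]
On each torus of $2^j\times2^j$ cells of the hexagonal OD pattern, the hypothesis holds for a nonempty open set of parameters $(r_o,\gamma)$.
\end{theorem}

\pf{Proof} Compare with a minimizer of $\cF$ and the field that Lemma \ref{le:u} provides for it. This shows that the first integral in Eqn.~(\ref{eq:joint}) is $O(L)$ and that $\cF[O_L]\le\min\cF+O(1/L)$. The covering follows as in Theorem \ref{th:1}(a). The $O_L$ are bounded in $H^2$, so a subsequence converges in $H^1$ to a minimizer $O_*$. Eqn.~(\ref{eq:align}) with $\beta=\nabla O_L$ gives $\int_M|k_L\cdot\nabla O_L|\lesssim\lambda^{-1/4}+L^{-1/2}$. As $k_L$ is bounded, $k_L\cdot\nabla O_*\to0$ in $L^2$. Lemma \ref{le:win} therefore applies with $b=\nabla O_*$, bounded $K$, and some $\delta\to0$ that we may take to be at least $1/L$. Now use Eqn.~(\ref{eq:N}) and let $U$ exhaust $M\setminus\cZ$. The integral is positive because the contours around a maximum of $O_*$ are closed.

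For the last statement let $\vec k_1,\vec k_2,\vec k_3$ be unit vectors with sum zero. They and their negatives are the only unit wave vectors on the torus in question, because $a^2+aa'+a'^2=4^j$ with $j\ge1$ forces the integers $a,a'$ to be even. Parametrize $\gamma=(1-r_o)\bar o+\bar o^3$ and $r_o=(3+\mu)\bar o^2$, with $\bar o>0$, and write $O=\bar o(1+V)$. Up to a constant,
\[
\bar o^{-4}\cF=\int_M\Big(\tfrac12\bar o^{-2}\big((1+\Delta)V\big)^2-\tfrac12\mu V^2+V^3+\tfrac14V^4\Big).
\]
As $(\bar o,\mu)\to0$, minimizers are bounded in $H^2$ and, by their Euler-Lagrange equation, in every Sobolev space. Along subsequences they converge in $C^2$ to minimizers of $\int(V^3+\frac14V^4)$ among the fields $V=2\sum_i\mathcal B_i\cos(\vec k_i\cdot X+\psi_i)$ with $\mathcal B_i\ge0$. For these fields the mean of $V^3+\frac14V^4$ is
\[
12\,\mathcal B_1\mathcal B_2\mathcal B_3\cos(\psi_1+\psi_2+\psi_3)+\tfrac32\sum_i\mathcal B_i^4+6\sum_{i<i'}\mathcal B_i^2\mathcal B_{i'}^2 .
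\]
The minimum is negative. At a minimizer the cosine is therefore $-1$, and the $\mathcal B_i$ are positive and equal by the inequality of arithmetic and geometric means. The limit is thus a translate of a negative multiple of $\sum_i\cos\vec k_i\cdot X$. At the critical points of this function the three cosines are $(1,1,1)$, $(-\frac12,-\frac12,-\frac12)$, or a permutation of $(1,-1,-1)$. The Hessian determinant is $\frac34$ times the sum of their pairwise products and never vanishes. The Morse property is open in $C^2$, so it holds for all minimizers when $\bar o$ and $|\mu|$ are small.\epf

Our analysis identifies a mechanism of pinwheel stabilization that does not rely on a lattice. Orientation has to advance by one cycle per distance $\Lambda$ along every OD contour. Where contours are curved, neighboring ones differ in length, and pinwheels are the cheapest way to make up the difference. Integrated over a region bounded by a closed contour, the limiting density in Eqn.~(\ref{eq:law}) equals the perimeter divided by $\Lambda$, up to sign. In this regime the eye bias found to be important in Ref.~\cite{RLW} acts by producing closed, and hence curved, borders. The limiting density grows like the inverse distance from an OD extremum, in qualitative agreement with the association of pinwheels and OD peaks in the cat \cite{Crair}. Theorem \ref{th:2} also predicts that the net pinwheel sign reverses with the sign of the border curvature, in the same way throughout the map.

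The theorems require radii of curvature large compared to $\Lambda$, so the density they account for is of order $1/L$ per hypercolumn. They do not cover OD patches as small as orientation columns, and they do not explain the observed density close to $\pi$ \cite{LongRange}. The exact law concerns net numbers and does not exclude additional nearby pairs of opposite sign. We have also not shown that development from arbitrary initial conditions reaches the protected energy range. Within these limits the coupling sees the second map only through its contours, so the results apply equally to other scalar feature maps that tend to cross orientation columns at right angles.

\end{document}
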